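\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\PP{\mathbf P}
\def\EE{\mathcal E}
\def\HH{\mathcal H}
\def\KK{\mathcal K}
\def\OO{\mathcal O}
\def\UU{\mathcal U}
\def\cP{\mathcal P}
\def\eps{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
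\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title[Pointwise thermalization]{Pointwise thermalization of nonlinear Gear--Grimshaw systems with positive dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We act on the nonlinear Gear--Grimshaw system on the circle by two Dirac controls located at the same point, and we choose them as a Langevin thermostat: an explicit feedback plus a white noise in time.
We assume that the two dispersion coefficients are positive and distinct, and that the cubic part of the Hamiltonian is not the cube of a linear form.
We prove that for every positive friction and temperature, and for every initial state in $H^s$, $7/18<s<1/2$, the solution is almost surely global and its law converges in total variation to the Gibbs measure.
This measure is made finite by a polynomial in the $L^2$ norm, which also enters the gain of the feedback.
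No smallness or arithmetic condition is needed.
The same result holds, with a single Brownian motion, for the Korteweg--de Vries equation and its defocusing polynomial generalizations.
The main step is the exact pointwise controllability of the linearized system along almost every trajectory.
\end{abstract}
\maketitle

\section{Introduction}\label{s1}

The Korteweg--de Vries equation (KdV) and its coupled versions describe long waves in media without dissipation.
Their solutions conserve energy, and in the scalar case infinitely many other quantities, so that they never forget their initial states.
Statistical mechanics predicts that a contact with a heat bath, however small, should erase this memory and lead to the Gibbs distribution.
We examine this prediction when the contact is reduced to one point.

Our main example is the model of Gear and Grimshaw \cite{GeaGri} for two strongly interacting internal waves, with pointwise forces:
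\begin{equation}\label{GG}
\begin{cases}
u_t+u_{xxx}+a_3v_{xxx}+uu_x+a_1vv_x+a_2(uv)_x=f(t)\delta_0,\\
b_1v_t+rv_x+v_{xxx}+b_2a_3u_{xxx}+vv_x+b_2a_2uu_x+b_2a_1(uv)_x=g(t)\delta_0.
\end{cases}
\end{equation}
Here $x\in\TT=\RR/2\pi\ZZ$, the coefficients are real, and $b_1,b_2>0$.
We assume that
\begin{equation}\label{GGhyp}
0<b_2a_3^2<1\qtq{and}(a_1,\,b_2a_2^3)\ne(a_2^2,\,1).
\end{equation}
The inequality $b_2a_3^2<1$ is the usual one in the global theory of this system \cite{BPST}.

\subsection{Setting of the problem}
We study more generally the $\RR^n$-valued system
\begin{equation}\label{sys}
U_t+DU_{xxx}-\partial_x\nabla V(U)=F(t)\delta_0\qtq{in}(0,\infty)\times\TT,
\end{equation}
where $D=\diag(d_1,\ldots,d_n)$, $0<d_1<\cdots<d_n$, and $V$ is a real polynomial.
We write $\norm\cdot$ and $\ip{\cdot,\cdot}$ for the norm and the scalar product of $L^2$.
Given a real polynomial $G$ of one variable, we introduce the \emph{energy} and its gradient:
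\begin{align*}
\EE(U)&:=\int_\TT\tfrac12DU_x\cdot U_x+V(U)\ dx+\tfrac12G(\norm U^2),\\
\mu&:=-DU_{xx}+\nabla V(U)+G'(\norm U^2)U.
\end{align*}
Throughout the paper we make the following two assumptions.
\begin{itemize}
\item[(A)] Either $\deg V=3$, $\deg G\ge2$ and the leading coefficient of $G$ is positive; or $\deg V\ge4$, the leading homogeneous part of $V$ is positive outside the origin, and $G=0$.
\item[(B)] For some $a\in\RR^n$ the linear map $e\mapsto V'''(a)[e,\cdot,\cdot]$ is injective on $\RR^n$.
\end{itemize}
If $n=1$, then (B) follows from (A).

System \eqref{GG} is of this form.
After multiplying its first equation by $b_2$, the matrix in front of $(u,v)_t$ is $\diag(b_2,b_1)$, the matrix in front of $(u,v)_{xxx}$ is symmetric, positive definite and not diagonal, and the remaining terms are the $x$-derivative of the gradient of
\begin{equation*}
\tfrac16\left(b_2u^3+3b_2a_2u^2v+3b_2a_1uv^2+v^3\right)+\tfrac12rv^2.
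\end{equation*}
A simultaneous diagonalization of the two matrices gives \eqref{sys}, and (B) is the second condition in \eqref{GGhyp}.

For a piecewise smooth solution of \eqref{sys}, the functions $U$ and $U_x$ are continuous at $x=0$, and $F=\mu(t,0^-)-\mu(t,0^+)$.
Denoting by $\mu(t,0)$ the average of these two traces, we have $d\EE/dt=F\cdot\mu(t,0)$.
The \emph{Langevin thermostat} of friction $\gamma>0$ and temperature $\theta>0$ is therefore the control law
\begin{equation}\label{law}
F=-\gamma\mu(t,0)+\sqrt{2\gamma\theta}\,\dot W,
\end{equation}
where $W$ is a standard Brownian motion in $\RR^n$.

\medskip
\noindent\textbf{Pointwise thermalization problem:}
Does the solution of \eqref{sys}--\eqref{law} exist for all times, and does its law converge to the Gibbs measure $e^{-\EE(U)/\theta}dU$, whatever the initial state is?

\subsection{State of the art}
The pointwise control of \eqref{GG} was introduced by Capistrano--Filho, Komornik and Pazoto \cite{CKP}.
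Using Ingham type theorems, they proved that the linearization at zero is exactly controllable and rapidly stabilizable for almost all coefficients.
Earlier, Russell and Zhang \cite{RusZha} had found that a point dissipation has a smoothing effect on the periodic KdV equation, and that it makes small solutions decay.
For large solutions, stabilization results such as \cite{LRZ,CapGom} use forces acting on an open set.
This gives access to unique continuation theorems like that of \cite{SauSch}.
An observation at one point provides only one of the three traces needed by these theorems.

Gibbs measures of isolated dispersive equations go back to \cite{LRS,Bou}; see \cite{Oh} for coupled KdV systems.
Convergence to a stationary state under localized heat baths is classical for finite chains of oscillators \cite{EPR}.
For nonlinear Schr\"odinger and wave equations, ergodicity of the Gibbs measure was obtained in \cite{LMW,Tol}, with a bath acting on all Fourier modes through infinitely many Brownian motions.
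Rey-Bellet and Thomas \cite{ReyTho} coupled a nonlinear wave equation to finitely many reservoirs.
They proved global existence and the invariance of the Gibbs measure, but not the convergence to it.

For the KdV equation with a damping acting everywhere, Glatt-Holtz, Martinez and Richards \cite{GMR} proved unique ergodicity when sufficiently many modes are forced.
Recently Chen, Xiang, Zhang and Zhao \cite{CXZZ} proved exponential mixing for a KdV equation with localized noise.
These works concern distributed forces and invariant measures that are not explicit.
We know of no earlier proof of return to the Gibbs equilibrium for a nonlinear equation of KdV type with a heat bath at one point.

\subsection{Main results}
We first write the closed loop system in a form that contains no traces of $U_{xx}$.
Identify $\TT\setminus\{0\}$ with $(0,2\pi)$, let $\Pi u$ be the mean value of $u$, and set
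\begin{gather*}
(Ju)(x):=\int_0^{2\pi}\Bigl(\frac{\sgn(y-x)}2+\frac1\gamma\Bigr)u(y)\ dy,\qquad L:=D(-\partial_x^2+\Pi),\\
N(U):=\nabla V(U)+G'(\norm U^2)\,U|_{x=0}-D\Pi U,\qquad\sigma:=\sqrt{2\theta/\gamma}.
\end{gather*}
On $(0,2\pi)$ we have $U_t=\mu_x-G'(\norm U^2)U_x$.
Applying $J$ and using \eqref{law} we get
\begin{equation}\label{main}
JU_t+LU+N(U)=\sigma\dot W\qtq{in}(0,\infty)\times\TT,\qquad U(0)=U_0.
\end{equation}
Conversely, since
\begin{equation}\label{dJ}
\partial_xJu=-u+\Bigl(\int_\TT u\Bigr)\delta_0\qtq{on}\TT,
\end{equation}
equation \eqref{main} implies \eqref{sys} with $F=\frac d{dt}\int_\TT U$.
It also shows that the traces $\mu(\cdot,0^\pm)$ exist as distributions in time, and that they satisfy \eqref{law}.

We write $H^a=H^a(\TT;\RR^n)$, and we fix once and for all
\begin{equation}\label{s}
\frac12-\frac1{3\deg V}<s<\frac12,\qquad q:=6\deg V.
\end{equation}
For \eqref{GG} this means $7/18<s<1/2$.

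\begin{definition}
A solution of \eqref{main} on $[0,T]$ is a function
\begin{equation*}
U\in Y_T:=C([0,T];H^s)\cap L^q(0,T;C(\TT))
\end{equation*}
satisfying $J(U(t)-U_0)+\int_0^tLU+N(U)\ dt'=\sigma W(t)$ in $H^{-2}$ for all $t\in[0,T]$.
\end{definition}

Let $\rho_0$ be the centered Gaussian measure on $L^2$ with covariance $\theta L^{-1}$.
It is carried by $C^\beta(\TT)$ for every $\beta<1/2$, hence by $H^s$.
The \emph{Gibbs measure} is the probability measure
\begin{equation*}
d\rho:=\text{const}\cdot e^{-\Psi/\theta}d\rho_0,\qquad
\Psi(U):=\int_\TT V(U)\ dx+\tfrac12G(\norm U^2)-\tfrac12\ip{D\Pi U,U}.
\end{equation*}
We check in Section \ref{s5} that it is well defined.

\begin{theorem}\label{t11}
Assume \emph{(A)}, \emph{(B)} and \eqref{s}, and fix $\gamma,\theta>0$ arbitrarily.
\begin{enumerate}[\upshape (i)]
\item For every $U_0\in H^s$, almost surely \eqref{main} has a unique solution, defined for all $t\ge0$.
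\item For every $t>0$ the law $P_t(U_0,\cdot)$ of $U(t)$ is absolutely continuous with respect to $\rho$, and $U_0\mapsto P_t(U_0,B)$ is continuous on $H^s$ for every Borel set $B$ (strong Feller property).
\item The Gibbs measure is the only invariant probability measure on $H^s$, and
\begin{equation*}
\lim_{t\to\infty}\norm{P_t(U_0,\cdot)-\rho}_{TV}=0\qtq{for every}U_0\in H^s.
\end{equation*}
\end{enumerate}
In particular, this applies to \eqref{GG} under the condition \eqref{GGhyp}, with any $G$ as in \emph{(A)}.
\end{theorem}

The theorem rests on the following controllability property.

\begin{theorem}\label{t12}
Under the same assumptions, fix $U_0\in H^s$ and $T>0$.
Almost surely, for every $\xi_T\in H^1$ there exists $h\in L^2(0,T;\RR^n)$ such that the solution of the linearized system
\begin{equation*}
J\xi_t+L\xi+N'(U)\xi=h(t),\qquad\xi(0)=0
\end{equation*}
satisfies $\xi(T)=\xi_T$.
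\end{theorem}

By \eqref{dJ}, the expression $\xi_t+D\xi_{xxx}-(V''(U)\xi)_x$ is then supported at $x=0$, so this is a pointwise controllability result.
At low temperature, Theorem \ref{t11} also yields a global pointwise stabilization, up to thermal fluctuations.

\begin{theorem}\label{t13}
Consider \eqref{GG} under the condition \eqref{GGhyp}, and let $G(y)=\Lambda(y+y^2)$ with a sufficiently large $\Lambda$.
There exist $c,C>0$ such that the solutions of \eqref{main} satisfy
\begin{equation*}
\lim_{t\to\infty}\operatorname{Prob}\left(\norm{U(t)}_{L^\infty}>\eps\right)\le Ce^{-c\eps^2/\theta}
\end{equation*}
for all $\gamma,\eps>0$, $0<\theta\le1$ and $U_0\in H^s$, where $7/18<s<1/2$.
\end{theorem}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item For $n=1$ we obtain the thermalization of the KdV equation and of the defocusing modified KdV equation by one scalar noise, in spite of their integrability.
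In the second case of (A) the feedback is entirely local.
In the cubic case the Hamiltonian is unbounded below, and $G$ replaces the customary $L^2$ cutoff of \cite{LRS,Bou}.
\item The nonlinearity is essential.
If $r=(1-b_2a_3^2)k^2$ for a positive integer $k$, then the linearization of \eqref{GG} at zero conserves a quantity $\int_\TT e\cdot U\sin kx\ dx$ with $e\ne0$, whatever the controls are.
These values of $r$ have to be excluded in \cite{CKP}, but they are allowed here.
\item We obtain no rate of convergence.
We make no claim for $\theta=0$, for $b_2a_3^2\ge1$, or for a thermostat acting in only one equation of \eqref{GG}.
\end{enumerate}
\end{remarks}

Let us indicate how the two missing traces are recovered.
If the controllability of the linearized system fails on an open set of inputs, then there is a family of adjoint solutions $\phi$ with $\phi(t,0)=0$.
We differentiate this family in the direction of high frequency inputs.
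These inputs create evanescent waves near the control point, and their quadratic interactions show that $\phi_x(t,0)=0$.
A second differentiation gives $\phi_{xx}(t,0)=0$, and then unique continuation applies.

The principle that generic trajectories have controllable linearizations is due, in finite dimensions, to Coron \cite{Cor} and Sontag \cite{Son}.
Analyticity and almost sure linear controllability were combined to prove mixing in \cite{KNS}.
From Hairer and Mattingly \cite{HaiMat} we take the idea of proving the strong Feller property by a shift of the noise, without a priori bounds, and of deducing global existence from it.
Our shifts, unlike theirs, are not adapted.

The paper is organized as follows.
Section \ref{s2} collects some probabilistic tools, and Section \ref{s3} contains the local theory.
Theorem \ref{t12} is proved, up to the possible blow-up time, in Section \ref{s4}.
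The invariance of $\rho$ is proved in Section \ref{s5}, and the proofs of the three theorems are completed in Section \ref{s6}.

We write $A\ll B$ if $A\le CB$ with a constant $C$.
The norm of $H^a$ is denoted by $\norm\cdot_a$, with the choice $\ip{u,v}_1:=\ip{Lu,v}$ for $a=1$, and the uniform norm by $\norm\cdot_\infty$.

\section{A review of Gaussian measures and Markov semigroups}\label{s2}

Let $\PP$ be a centered Gaussian measure on a separable Banach space $E$, whose Cameron--Martin space $\HH$ is dense in $E$.
The embedding $\HH\subset E$ is compact.
We recall a special case of the change of variables formula of Ramer and Kusuoka; see \cite[Sections 5.8, 5.11 and 6.6]{Bog}.

\begin{theorem}\label{t21}
Let $\KK:E\to\HH$ be bounded and Lipschitz continuous, with a sufficiently small Lipschitz constant.
Then its derivative $\KK'$ along $\HH$ exists almost everywhere, and
\begin{equation*}
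\int f\ d\PP=\int f(z+\KK z)\,\abs{{\det}_2(I+\KK')}\,e^{-\delta\KK-\frac12\norm\KK_\HH^2}\ d\PP
\end{equation*}
for all bounded Borel functions $f$.
Here ${\det}_2$ is the Carleman determinant, and the Skorokhod integral $\delta\KK$ satisfies
$\int\abs{\delta\KK}^2d\PP\le\int\norm\KK_\HH^2+\norm{\KK'}_{HS}^2\ d\PP$.
\end{theorem}

The Hilbert--Schmidt bound required in this formula is automatic here.
Indeed, $\KK'(z)$ extends to an operator $E\to\HH$ of norm at most $\Lip\KK$, whence
$\norm{\KK'(z)}_{HS}^2\le(\Lip\KK)^2\int\norm y_E^2\,d\PP(y)$.

\begin{corollary}\label{c22}
If $\sup\norm{\KK_j}_\HH+\Lip\KK_j\to0$, then $\liminf\PP((I+\KK_j)C)\ge\PP(C)$ for every compact set $C\subset E$.
\end{corollary}

\begin{proof}
Take for $f$ the characteristic function of $(I+\KK_j)C$.
The weight in Theorem \ref{t21} tends to $1$ in probability, and we apply Fatou's lemma.
\end{proof}

The next two facts are also well known.

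\begin{lemma}\label{l23}
If a real analytic function $\Delta$ on a ball of $E$ does not vanish identically, then its zero set is $\PP$-negligible.
\end{lemma}

\begin{proof}
Fix a countable subset of $\HH$ that is dense in $E$.
At each zero of $\Delta$, some iterated derivative along this subset is non-zero.
Hence the zero set is covered by countably many sets $\{\Delta_1=0,\ \partial_h\Delta_1\ne0\}$, where $h\in\HH$ and $\Delta_1$ is a derivative of $\Delta$.
Such a set meets each line parallel to $h$ in a countable set, and the conditional measures of $\PP$ on these lines have no atoms.
\end{proof}

\begin{theorem}\label{t24}
Let $(P_t)$ be a Markov semigroup on a connected Polish space, strong Feller for every $t>0$, and having an invariant probability measure $\rho$ of full support.
Then $\norm{P_t(x,\cdot)-\rho}_{TV}\to0$ for every $x$.
\end{theorem}

\begin{proof}
If $\rho(B)=0$, then $P_t(\cdot,B)$ vanishes almost everywhere, hence everywhere.
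Thus the transition probabilities are absolutely continuous.
If $P_m1_B=1_B$ almost everywhere for some integer $m\ge1$, then the continuous function $P_m1_B$ takes only the values $0$ and $1$, so it is constant.
Hence $\rho$ is ergodic for every $P_m$.
It follows that under $P_1$ a set of positive measure is accessible from almost every point, and then from every point by absolute continuity.
It also follows that there are no non-trivial cyclic classes.
For an irreducible, aperiodic kernel that is absolutely continuous with respect to its invariant probability measure, the iterates converge in total variation from every point \cite[Theorem 1 and Corollary 1]{Tie}.
Finally, the distance to $\rho$ is non-increasing in $t$.
\end{proof}

\section{Well posedness}\label{s3}

We start with the linear problem
\begin{equation}\label{lin}
Ju_t+Lu=g,\qquad u(0)=u_0,
\end{equation}
understood in the integrated sense, with $u\in C([0,T];L^2)$.
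Its components are decoupled.
After the changes of time $t\mapsto d_lt$ we may assume in the proofs of Lemma \ref{l31}, Proposition \ref{p32} and Lemma \ref{l33} that $n=1$ and $D=1$.

The operator $J$ is injective, and
\begin{equation}\label{acc}
\re\ip{Ju,u}=\frac1\gamma\Bigl|\int_\TT u\Bigr|^2.
\end{equation}
Hence $L^{-1}J$ is bounded, injective and accretive in $H^1$.
Therefore $A:=-(L^{-1}J)^{-1}$ generates a contraction semigroup $S(t)$ in $H^1$, and $D(A)\subset H^2(\TT)\cap H^4(0,2\pi)$.
We need a smoothing effect of the kind found in \cite{RusZha}, which we derive from resolvent estimates.
We write $\ip\tau:=1+\abs\tau$ and
\begin{equation*}
[u]:=u(0^+)-u(2\pi^-).
\end{equation*}

\begin{lemma}\label{l31}
For every real $\tau$ the operator $i\tau J+L:H^2\to L^2$ has an inverse $R(\tau)$.
For $f,g\in L^2$ and $u:=R(\tau)Jf$ we have
\begin{gather}
\norm{R(\tau)g}_\infty\ll\ip\tau^{-1/3}\norm g,\qquad\int_\RR\norm{R(\tau)g}^2\ d\tau\ll\norm g^2,\label{R1}\\
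\sup_\tau\norm u_1^2+\int_\RR\norm u_1^2+\ip\tau^{2/3}\abs{u(0)}^2+\ip\tau^{-2/3}\abs{[u'']}^2\ d\tau\ll\norm f^2.\label{R2}
\end{gather}
\end{lemma}

\begin{proof}
The operator is Fredholm of index zero, and it is invertible for $\tau=0$.
If $(i\tau J+L)u=0$ with $\tau\ne0$, then $\int u=0$ by \eqref{acc}, and $i\tau u+u'''=0$ on $\TT$ by \eqref{dJ}.
Hence $u=ce^{ikx}$ with $\tau=k^3$.
Then $(i\tau J+L)u=ck^2$, so that $c=0$.

The estimates follow for bounded $\tau$.
By conjugation it remains to consider $\tau=\kappa^3$ with a large $\kappa>0$.
The function $u=R(\tau)Jf$ satisfies $i\tau u+u'''=f$ in $(0,2\pi)$, $[u]=[u']=0$ and
\begin{equation}\label{bc}
[u'']=\frac\gamma2\bigl(u''(0)+u''(2\pi)\bigr)-\gamma\Pi u.
\end{equation}
Set
\begin{equation}\label{omega}
\omega:=e^{2\pi i/3},\qquad x_0=x_1:=0,\qquad x_2:=2\pi,
\end{equation}
and $\lambda_j:=i\kappa\omega^j$, $y_j:=\frac13(u''+\lambda_ju'+\lambda_j^2u)$ for $j=0,1,2$.
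Then $[y_j]=[u'']/3$, $u^{(m)}=\sum_j\lambda_j^{m-2}y_j$ for $m=0,1,2$, and
\begin{equation*}
y_j(x)=c_je^{\lambda_j(x-x_j)}+(r_jf)(x),\qquad(r_jf)(x):=\frac13\int_{x_j}^xe^{\lambda_j(x-y)}f(y)\ dy.
\end{equation*}
All these exponentials have modulus at most one.
By Plancherel's theorem for $j=0$, and by the boundedness of the Laplace transform in $L^2(0,\infty)$ for $j=1,2$, we have $\int_0^\infty\abs{r_jf(x)}^2d\kappa\ll\norm f^2$ uniformly in $x$.
Therefore
\begin{equation*}
\varrho(f):=\sum_j\norm{r_jf}+\abs{r_jf(0)}+\abs{r_jf(2\pi)}
\qtq{satisfies}\sup_\kappa\varrho(f)^2+\int_0^\infty\varrho(f)^2d\kappa\ll\norm f^2.
\end{equation*}
Put $\zeta:=e^{2\pi i\kappa}$.
Up to errors $O(\varrho(f))+o(1)\sum\abs{c_j}$, the jump relations and \eqref{bc} read
\begin{equation*}
(1-\zeta)c_0=c_1=-c_2=[u'']/3\qtq{and}[u'']=\frac\gamma2(1+\zeta)c_0.
\end{equation*}
Since $\abs{3(1-\zeta)-\frac\gamma2(1+\zeta)}\ge\min\{6,\gamma\}$, we obtain $\sum\abs{c_j}\ll\varrho(f)$.
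Hence
\begin{equation*}
\kappa^2\norm u+\kappa^2\abs{u(0)}+\kappa\norm{u'}+\abs{[u'']}\ll\varrho(f),
\end{equation*}
and \eqref{R2} follows because $d\tau=3\kappa^2d\kappa$.

It suffices to prove \eqref{R1} for $g\in H_0^1(0,2\pi)$.
Then $g=Jf$ with $f=-g'$, and $r_jf=-g/3-\lambda_jr_jg$.
Hence $\varrho(f)\le\norm g+\kappa\varrho(g)$, which gives the second estimate.
The first one also follows, because the terms $-g/3$ cancel in $u=\sum\lambda_j^{-2}y_j$.
\end{proof}

\begin{proposition}\label{p32}\mbox{}
\begin{enumerate}[\upshape (i)]
\item $S(t)$ extends to a strongly continuous semigroup in $H^a$ for $0\le a\le1$, and
\begin{equation*}
\norm{S(t)f}_b\ll t^{-(b-a)/2}\norm f_a\qtq{for}0\le a\le b\le1.
\end{equation*}
\item The operator $K(t)g:=-S(t)g'$, defined for $g\in H_0^1(0,2\pi)$, extends to $H^s$, and
\begin{equation*}
\norm{K(t)g}_1\ll t^{-1+s/2}\norm g_s.
\end{equation*}
\item For $u_0\in H^s$ and $g\in L^6(0,T;H^s)$, the problem \eqref{lin} has the unique solution $u=Su_0+K*g$, where $(K*g)(t)=\int_0^tK(t-t')g(t')\,dt'$.
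Moreover,
\begin{equation*}
\norm{Su_0}_{Y_T}\ll\norm{u_0}_s\qtq{and}\norm{K*g}_{C([0,T];H^1)}\ll T^{s/2-1/6}\norm g_{L^6(0,T;H^s)},
\end{equation*}
uniformly for bounded $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $(i\tau-A)^{-1}=R(\tau)J$.
By \eqref{R2} and the Gearhart--Pr\"uss theorem \cite{Pru}, $S$ is exponentially stable in $H^1$.
Thus $R(\tau)Jf$ is the Fourier transform of $u(t):=1_{t>0}S(t)f$.
Since $\norm{u(t)}_1$ is non-increasing for $t>0$, \eqref{R2} gives $t\norm{u(t)}_1^2\ll\norm f^2$.
Next, for $f\in D(A)$ an integration by parts shows that
\begin{equation*}
\norm{u(t)}^2-\norm f^2=2\int_0^tu(t',0)[u_{xx}(t')]\ dt'
\ll\norm{u(\cdot,0)}_{H^{1/3}(\RR)}\norm{[u_{xx}]}_{H^{-1/3}(\RR)}\ll\norm f^2.
\end{equation*}
Here we have used that characteristic functions of intervals are uniformly bounded multipliers of $H^{1/3}(\RR)$.
We conclude by density and interpolation.

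(ii) The Fourier transform of $1_{t>0}K(t)g$ is $R(\tau)g$, so that $\int_0^\infty\norm{K(t)g}^2dt\ll\norm g^2$.
Since $K(t)=S(t-t')K(t')$, averaging over $0<t'<t/2$ and using (i) we get $\norm{K(t)g}_1\ll t^{-1}\norm g$.
We also have $\norm{K(t)g}_1\ll t^{-1/2}\norm g_1$ by (i).
It remains to recall that $[L^2,H_0^1(0,2\pi)]_s=H^s(0,2\pi)=H^s(\TT)$ because $s<1/2$.

(iii) The first estimate follows from (i), because by \eqref{s} there is $b>1/2$ with $q(b-s)<2$.
The second follows from (ii) and H\"older's inequality, because $s>1/3$.
For $u_0\in D(A)$ and $g\in C_c^\infty((0,T)\times(0,2\pi))$, Duhamel's formula and the relation $J(-g')=g$ show that $u$ solves \eqref{lin}.
The general case follows by density.
Finally, let $u$ be a solution with zero data, $w_1:=\int_0^tu$ and $w_2:=\int_0^tw_1$.
Then $w_1=-L^{-1}Ju\in C([0,T];H^1)$ and $w_2=-L^{-1}Jw_1$.
Hence $w_2'=Aw_2$ and $w_2(0)=0$, so that $u=0$.
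\end{proof}

Functions $h=h(t)$ will be regarded as sources that are constant in $x$.
For them we write $Zh:=K*h$ and $Z_th:=(Zh)(t)$.

\begin{lemma}\label{l33}
$Z$ extends to a bounded injective operator $L^2(0,T;\RR^n)\to C([0,T];H^1)$, and $Zh$ solves \eqref{lin} with $g=h$, $u_0=0$.
Moreover, as operators in $H^1$,
\begin{equation}\label{gram}
\frac2\gamma Z_tZ_t^*=I-S(t)S(t)^*,
\end{equation}
and $S(t)$ is compact for $t>0$.
\end{lemma}

\begin{proof}
Since $L1=1$, uniqueness gives $\int_0^tK(t')1\,dt'=1-S(t)1$.
Let $\varphi\in D(A^*)$ and $v(t):=S(t)^*\varphi$.
Then $\ip{K(t)1,\varphi}_1=-\ip{1,v_t}_1=-\int_\TT v_t$.
On the other hand $J^*v_t+Lv=0$, so that
$\frac d{dt}\norm v_1^2=-\frac2\gamma\abs{\int_\TT v_t}^2$ by \eqref{acc}.
Hence
\begin{equation*}
\frac2\gamma\int_0^t\ip{K(t')1,\varphi}_1^2\ dt'=\norm\varphi_1^2-\norm{S(t)^*\varphi}_1^2.
\end{equation*}
This gives the boundedness of $Z$ and \eqref{gram}.
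The equation holds by density, and it determines $h$ from $Zh$.
The compactness holds because $S(t)$ maps $L^2$ continuously into $H^1$.
\end{proof}

The next lemma converts the time regularity of $Ju$ into that of $u$.
Let $\Pi_m$ be the Fourier projection on the modes $\abs k\le m$, with $\Pi_\infty=I$.

\begin{lemma}\label{l34}
Given $0<\beta'<\beta<1$, there exists $\eps>0$ such that
\begin{equation*}
\norm u_{C^{\beta'}}\ll\norm{\Pi_mJu}_{-2}^\eps\norm u_{C^\beta}^{1-\eps}
\qtq{whenever}u=\Pi_mu,
\end{equation*}
uniformly in $1\le m\le\infty$.
\end{lemma}

\begin{proof}
Assume that $\norm u_{C^\beta}=1$, and set $\delta:=\norm{\Pi_mJu}_{-2}\ll1$.
A direct computation gives
\begin{equation}\label{Jhat}
\widehat{Ju}(k)=\frac{\hat u(0)-\hat u(k)}{ik}\quad(k\ne0),\qquad
\sum_{\abs k\le l}\widehat{Ju}(k)=\frac{2\pi}\gamma\hat u(0)+\sum_{\abs k>l}\frac{\hat u(k)}{ik}.
\end{equation}
Using the second identity with $\min\{l,m\}$ in place of $l$, we get $\abs{\hat u(0)}\ll l^3\delta+l^{-1/2}$ for all $l\ge1$.
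Hence $\abs{\hat u(0)}\ll\delta^{1/7}$, and the first identity yields $\norm u_{-4}\ll\delta^{1/7}$.
We conclude by interpolation between $H^{-4}$ and $C^\beta$.
\end{proof}

Now consider the stochastic convolution $z:=\sigma Z\dot W$.
By \eqref{gram} the covariance of $z(t)$ is dominated by that of $\rho_0$.
Hence all moments of $\norm{z(t)}_{C^\beta}$, $\beta<1/2$, are bounded in $t$.
Expanding $\dot W$ in an orthonormal basis we see that $Jz(t)+\int_0^tLz=\sigma W(t)$.
By Lemma \ref{l34} and Kolmogorov's criterion, $z$ has continuous paths in
\begin{equation*}
X:=H^s\cap C(\TT).
\end{equation*}
Fix $T>0$.
The law $\PP$ of $z$ is a Gaussian measure on $C([0,T];X)$ with Cameron--Martin space $\HH=ZL^2(0,T;\RR^n)$.
It is carried by the closure $E$ of $\HH$, and we are in the situation of Section \ref{s2}.

By Proposition \ref{p32}, $U\in Y_T$ solves \eqref{main} if and only if
\begin{equation}\label{mild}
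U=SU_0+z+v,\qquad v=-K*N(U).
\end{equation}
We consider this equation for arbitrary $z\in E$.

\begin{proposition}\label{p35}
For every $(U_0,z)\in H^s\times E$, equation \eqref{mild} has a unique maximal solution.
The set $\OO$ of data for which it exists on $[0,T]$ is open, and the map $(U_0,z)\mapsto v$ is real analytic from $\OO$ into $C([0,T];H^1)$.
\end{proposition}

\begin{proof}
The inequality $\norm{uw}_s\ll\norm u_s\norm w_\infty+\norm u_\infty\norm w_s$ and the choice of $q$ show that $N$ is a continuous polynomial map from $Y_T$ into $L^6(0,T;H^s)$.
Local existence and uniqueness follow from Proposition \ref{p32} (iii) by a contraction argument for $v$.

If $U\in Y_T$, then $\norm{N'(U(t))w}_s\le m(t)\norm w_1$ with some $m\in L^6(0,T)$.
Hence $w\mapsto K*(N'(U)w)$ is a strict contraction for the norm $\sup_te^{-\lambda t}\norm{w(t)}_1$ if $\lambda$ is large.
Thus $I+K*N'(U)$ is invertible in $C([0,T];H^1)$, and the analytic implicit function theorem applies.
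\end{proof}

We write $\Phi(U_0,z):=U(T)$, $\OO(U_0):=\{z:(U_0,z)\in\OO\}$ and
\begin{equation*}
P_T(U_0,B):=\PP\{z\in\OO(U_0)\ :\ \Phi(U_0,z)\in B\}.
\end{equation*}
By uniqueness and the independence of the increments of $W$, these kernels form a semigroup.
For the moment their total mass may be less than one, but it tends to one as $T\to0$.

\section{Pointwise controllability}\label{s4}

Fix $U_0\in H^s$ and $T>0$.
For $z\in\OO(U_0)$ and $g\in L^6(0,T;H^s)$, let $\Gamma(z)g\in C([0,T];H^1)$ be the solution of
\begin{equation*}
J\xi_t+L\xi+N'(U)\xi=g,\qquad\xi(0)=0.
\end{equation*}
Thus $\Gamma(z)g=(I+K*N'(U))^{-1}(K*g)$, and $\Gamma(z)$ depends analytically on $z$.
By Lemma \ref{l33} this formula also makes sense for $g=h\in L^2(0,T;\RR^n)$, and $\Gamma(z)h$ is the derivative of $U$ in the direction $Zh$.
We set
\begin{equation*}
M(z):L^2(0,T;\RR^n)\to H^1,\qquad M(z)h:=(\Gamma(z)h)(T)=Z_Th+\partial_zv(T)\,Zh.
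\end{equation*}
The purpose of this section is to prove the following result.

\begin{theorem}\label{t41}
The operator $M(z)$ is onto for $\PP$-almost every $z\in\OO(U_0)$.
\end{theorem}

We need three lemmas.
We say that $z$ is \emph{smooth} if $z=Zh$ with $h\in C^\infty([0,T];\RR^n)$.
The smooth elements are dense in $E$.

If $\ell\in H^1$ is orthogonal to the range of $M(z)$, we define $\psi\in L^{6/5}(0,T;H^{-s})$ and $\phi\in L^{6/5}(0,T;L^2)$ by
\begin{equation}\label{psi}
\int_0^T\ip{\psi,g}\ dt=\ip{\ell,(\Gamma(z)g)(T)}_1\qtq{for all}g\in L^6(0,T;H^s),\qquad\phi:=J^*\psi.
\end{equation}
Taking $g=h(t)$ we see that $\Pi\psi=0$.

\begin{lemma}\label{l42}
Let $z\in\OO(U_0)$ be smooth, and let $\ell,\psi,\phi$ be as above.
\begin{enumerate}[\upshape (i)]
\item $U$ and $\psi$ are of class $C^\infty$ in $(0,T)\times[0,2\pi]$, and $[U]=[U_x]=[\psi]=[\psi_x]=0$.
\item We have $\phi_x=\psi$, and
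\begin{equation}\label{adj}
\phi_t+D\phi_{xxx}-V''(U)\phi_x=0,\qquad\phi(t,0)=\phi(t,2\pi)=0.
\end{equation}
\item As $t\to T$, $\phi(t)$ is bounded in $L^2$ and tends to $L\ell$ in the sense of distributions.
In particular, $L\ell\in L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z=Zh$.
Then $U\in C((0,T];H^1)$, so $U$ is locally bounded.
For $\chi\in C_c^\infty(0,T)$ we have
\begin{equation*}
(J\partial_t+L)(\chi U)=\chi(h-N(U))+\chi'JU.
\end{equation*}
Assume that $U\in H^a_{\rm loc}(0,T;L^2)$ and $U(\cdot,0)\in H^a_{\rm loc}(0,T)$ for some $a\ge0$.
The product estimate in $H^a\cap L^\infty$, applied in the time variable, shows that the right hand side belongs to $H^a(\RR;L^2)$.
By the first estimate in \eqref{R1}, our assumption then holds with $a+1/3$ in place of $a$.
Starting from $a=0$ we obtain it for all $a$.
Now the equation $LU=h-N(U)-JU_t$ gives $U\in C^\infty((0,T);H^2(\TT))$, and then by induction the smoothness on $[0,2\pi]$.
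Since $h$ and $U$ may be continued a little beyond $T$, $U$ is even smooth up to $t=T$.

Let $\eta\in C^\infty([0,T]\times\TT)$ vanish near $t=0$, and use \eqref{psi} with $g=J\eta_t+L\eta+N'(U)\eta$.
Since $\psi$ annihilates the terms that are constant in $x$, we get
\begin{equation}\label{weak}
\int_0^T\ip{\psi,J\eta_t+L\eta+V''(U)\eta}\ dt=\ip{\ell,\eta(T)}_1.
\end{equation}
Hence $-J^*\psi_t+L\psi+V''(U)\psi=0$ in $(0,T)\times\TT$.
This shows first that $L\psi\in H^{-2}_{\rm loc}(0,T;H^{-s})$, so that $\psi\in H^{-2}_{\rm loc}(0,T;L^2)$.
Since $(-i\tau J^*+L)^{-1}=R(\tau)^*$ has norm $O(\ip\tau^{-1/3})$ in $L^2$, and $V''(U)$ is smooth in time, the preceding bootstrap applies to $\psi$.

(ii) As $\Pi\psi=0$, we have $\phi(t,x)=\int_0^x\psi(t,y)\,dy$.
The equation of $\psi$ becomes \eqref{adj}.

(iii) The functions $\phi,\phi_x,\phi_{xx}$ are periodic and $V''$ is symmetric.
Therefore
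\begin{equation*}
\frac d{dt}\norm\phi^2=-\ip{(V''(U))_x\phi,\phi}\ll\norm\phi^2\qtq{near}t=T.
\end{equation*}
Finally, the integrand in \eqref{weak} is equal to $\frac d{dt}\ip{\phi,\eta}$.
\end{proof}

The next lemma is a version for systems of a classical result \cite{SauSch}.
We include a short proof by the commutator method of Tr\`eves.

\begin{lemma}\label{l43}
If the function $\phi$ of Lemma \ref{l42} satisfies $\phi_x(t,0)=\phi_{xx}(t,0)=0$ on an open interval $I\subset(0,T)$, then $\phi=0$ in $I\times(0,2\pi)$.
\end{lemma}

\begin{proof}
By \eqref{adj} all derivatives of $\phi$ vanish on $I\times\{0\}$, so we may extend it smoothly by zero for $x<0$.
Fix $t_0\in I$ and set $\varphi:=\frac12(x-2\pi)^2-c(t-t_0)^2$, with $c$ so large that $\varphi\ge0$ and $0\le x\le2\pi$ imply $t\in I$.

For $d,\lambda>0$ we have $P:=e^{\lambda\varphi}(\partial_t+d\partial_x^3)e^{-\lambda\varphi}=\mathsf b+d\mathsf a^3$, where $\mathsf a=\partial_x-\lambda\varphi_x$ and $\mathsf b=\partial_t-\lambda\varphi_t$ act in different variables.
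Since $\mathsf a^*\mathsf a-\mathsf a\mathsf a^*=2\lambda$ and $\mathsf b^*\mathsf b-\mathsf b\mathsf b^*=-4c\lambda$, we find
\begin{equation*}
P^*P-PP^*=d^2\left(18\lambda\,\mathsf a^2\mathsf a^{*2}+72\lambda^2\mathsf a\mathsf a^*+48\lambda^3\right)-4c\lambda
\ge12d^2\lambda^2\mathsf a^*\mathsf a+24d^2\lambda^3-4c\lambda.
\end{equation*}
Applying this to each component, for large $\lambda$ and $w\in C_c^\infty(\RR^2;\RR^n)$ we obtain
\begin{equation*}
\iint e^{2\lambda\varphi}\left(\lambda^2\abs{w_x}^2+\lambda^3\abs w^2\right)\ll\iint e^{2\lambda\varphi}\abs{w_t+Dw_{xxx}}^2.
\end{equation*}
Take $w=\chi(\varphi)\phi$ for $x<2\pi$ and $w=0$ otherwise, where $\chi=0$ on $(-\infty,\eps]$ and $\chi=1$ on $[2\eps,\infty)$.
The term $V''(U)w_x$ is absorbed by the left hand side, and the other terms on the right are $O(e^{4\lambda\eps})$.
Letting $\lambda\to\infty$ and then $\eps\to0$, we get $\phi(t_0,\cdot)=0$.
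\end{proof}

Next we construct the high frequency waves.
For a smooth $z$ we set
\begin{equation*}
\cP\eta=\cP_z\eta:=\eta_t+D\eta_{xxx}-(V''(U)\eta)_x,
\end{equation*}
computed classically in $(0,T)\times(0,2\pi)$.
We use the notation \eqref{omega}, and we denote by $e_1,\ldots,e_n$ the canonical basis of $\RR^n$.
For a large real parameter $k$ we put
\begin{equation*}
p_l:=d_l^{-1/3},\qquad\zeta_l:=e^{2\pi ikp_l},\qquad E_{lj}:=e^{ik^3t+ikp_l\omega^j(x-x_j)}.
\end{equation*}
The wave $E_{l0}$ propagates, while $E_{l1}$ and $E_{l2}$ decay exponentially away from $x=0$ and $x=2\pi$, respectively.

\begin{lemma}\label{l44}
Fix a smooth $z\in\OO(U_0)$, a real $\chi\in C_c^\infty(0,T)$ and $1\le l\le n$.
There exist smooth functions $\xi_l,\eta_l$ on $(0,T)\times[0,2\pi]$, depending on $k$ and vanishing for $t\notin\operatorname{supp}\chi$, such that
\begin{equation*}
[\xi_l]=[\partial_x\xi_l]=[\eta_l]=0,\qquad\norm{\cP\xi_l}_\infty+\norm{\cP\eta_l}_\infty\ll k^{-9},\qquad\norm{\xi_l}_{C^2}\ll k^6,
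\end{equation*}
and
\begin{align*}
\xi_l&=E_{l0}\,\alpha_l+(1-\zeta_l)(\omega E_{l1}-\omega^2E_{l2})\chi e_l+O(\mathsf r),\\
\eta_l&=(E_{l1}+E_{l2})\chi e_l+O(\mathsf r).
\end{align*}
Here $\mathsf r:=k^{-1}e^{-ck\min\{x,2\pi-x\}}+k^{-9}$ with some $c>0$.
The amplitude $\alpha_l$ is a polynomial in $1/k$ whose coefficients are smooth and independent of $k$, and whose constant term is $\chi e_l$.
\end{lemma}

\begin{proof}
Writing $\lambda=ip_l\omega^j$, we have
\begin{equation*}
E_{lj}^{-1}\cP E_{lj}=ik^3(I-D/d_l)+3k^2\lambda^2D\partial_x+kB_1+B_0
\end{equation*}
with differential operators $B_0,B_1$ independent of $k$.
We look for an amplitude $\sum_{\nu\ge0}k^{-\nu}a_\nu$ with $a_0=\chi e_l$.
It has to satisfy
\begin{equation*}
i(I-D/d_l)a_\nu+3\lambda^2D\partial_xa_{\nu-1}+B_1a_{\nu-2}+B_0a_{\nu-3}=0.
\end{equation*}
Since the numbers $d_m$ are distinct, this equation determines the components $m\ne l$ of $a_\nu$.
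Its $l$th component holds automatically for $\nu\le1$, and for $\nu\ge2$ it gives the $l$th component of $a_{\nu-1}$ by an integration in $x$.
Truncating the series, we obtain functions $w_{lj}(\chi)=E_{lj}(\chi e_l+O(1/k))$, linear in $\chi$, with $\cP w_{lj}(\chi)=O(k^{-9})$.

Consider $w=\sum_jc_jw_{lj}(\chi)$.
To leading order, $[w]$ and $(ikp_l)^{-1}[w_x]$ are equal to $e^{ik^3t}\chi e_l$ multiplied by
\begin{equation*}
(1-\zeta_l)c_0+c_1-c_2\qtq{and}(1-\zeta_l)c_0+\omega c_1-\omega^2c_2,
\end{equation*}
respectively.
Both numbers vanish for $c_0=1$, $c_1=\omega(1-\zeta_l)$, $c_2=-\omega^2(1-\zeta_l)$.
Up to exponentially small terms, $e^{-ik^3t}([w],k^{-1}[w_x])$ is then a polynomial in $1/k$ without constant term.
Its coefficients are smooth in $t$, supported in $\operatorname{supp}\chi$, and affine in $\zeta_l$.
The vectors $(1,\omega)$ and $(1,\omega^2)$ being independent, we can remove its lowest order term by adding evanescent waves $k^{-\nu}w_{mj}(\chi_{mj})$, $1\le m\le n$, $j=1,2$.
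After finitely many such steps the jumps are $O(k^{-9})$ in $C^2(0,T)$.
We remove them by subtracting a polynomial of degree two in $x$, and we obtain $\xi_l$.

For $\eta_l$ we start with $c_0=0$, $c_1=c_2=1$, and we correct only $[w]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t41}]
The proof has five steps.

\medskip
\emph{Step 1: reduction to an open set of inputs.}
The operator $\partial_zv(T):E\to H^1$ is bounded and $Z:L^2\to E$ is compact.
By \eqref{gram}, $Q(z):=M(z)M(z)^*$ is therefore a compact perturbation of $\frac\gamma2I$.
It is analytic in $z$, its kernel is the orthogonal complement of the range of $M(z)$, and $M(z)$ is onto if and only if this kernel is trivial.

Given $z_0$, write $Q$ in block form according to the decomposition of $H^1$ into the finite dimensional space $\ker Q(z_0)$ and its orthogonal complement.
In a ball around $z_0$ the block $Q_{22}$ is invertible, and
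\begin{equation*}
\ker Q(z)=\{(\ell_1,-Q_{22}^{-1}Q_{21}\ell_1)\ :\ \Sigma(z)\ell_1=0\},\qquad\Sigma:=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}.
\end{equation*}
Applying Lemma \ref{l23} to $\det\Sigma$ in countably many balls, we see that it suffices to prove that $M(z)$ is onto for a dense set of $z\in\OO(U_0)$.

Assume on the contrary that $\ker Q(z)\ne\{0\}$ on a non-empty open set, and choose $z_0$ in this set with $\dim\ker Q(z_0)$ minimal.
Then $\Sigma=0$ near $z_0$.
We thus obtain a ball $\UU$ and an analytic map $\ell:\UU\to H^1\setminus\{0\}$ such that $\ell(z)$ is orthogonal to the range of $M(z)$.
The corresponding functions $\phi=\phi_z$ of \eqref{psi} depend analytically on $z$ in $L^{6/5}(0,T;L^2)$.

At a smooth $z\in\UU$ the map $z\mapsto U(T,0)\in\RR^n$ is a submersion.
Otherwise $L^{-1}(e\delta_0)$ would be orthogonal to the range of $M(z)$ for some $e\ne0$, contradicting Lemma \ref{l42} (iii).
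The points $a$ at which the injectivity in (B) fails form a proper algebraic subset of $\RR^n$.
Hence, replacing $\UU$ by a smaller ball, we can find an interval $I=(T-\eps,T)$, $\eps<T$, such that
\begin{equation}\label{inj}
e\mapsto V'''(U(t,0))[e,\cdot,\cdot]\qtq{is injective for all}t\in I,\ z\in\UU.
\end{equation}

\medskip
\emph{Step 2: a bilinear estimate.}
In this step all test functions are smooth in $I\times[0,2\pi]$ and vanish for $t$ outside a fixed compact subset of $I$.
For a smooth $z\in\UU$, integrating by parts and using Lemma \ref{l42} we get
\begin{equation}\label{green}
\iint\phi_z\cdot\cP_z\eta\ dx\,dt=\int_I\psi(t,0)\cdot D[\eta_x]-\psi_x(t,0)\cdot D[\eta]\ dt.
\end{equation}
We call $\eta$ \emph{admissible} if this expression vanishes for all smooth $z\in\UU$.
This is the case if $[\eta]=[\eta_x]=0$.

Fix a smooth $z\in\UU$, and introduce the real symmetric matrix $b$ and the bilinear form $\mathcal B$ by
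\begin{equation*}
b_{lm}:=V'''(U)[\psi,e_l,e_m],\qquad\mathcal B(\xi,\eta):=\iint b\,\xi\cdot\eta\ dx\,dt.
\end{equation*}
The matrix $b$ is smooth in $I\times[0,2\pi]$, and $[b]=[b_x]=0$.
We claim that if $[\xi]=[\xi_x]=0$ and $\eta$ is admissible, then
\begin{equation}\label{key}
\abs{\mathcal B(\xi,\eta)}\ll\norm\xi_{C^2}\norm{\cP\eta}_\infty+\norm{\cP\xi}_\infty\norm\eta_\infty.
\end{equation}

We may assume that $\xi$ and $\eta$ are real.
Set $g:=J\xi_t+L\xi+N'(U)\xi$ and $h(t):=g(t,0^+)$.
Then $\xi=\Gamma(z)g$, the function $h$ is smooth, and $\norm h_\infty\ll\norm\xi_{C^2}$.
Since $g_x=-\cP\xi$ in $(0,2\pi)$, we have
\begin{equation}\label{err}
\norm{\xi-\Gamma(z)h}_\infty\ll\norm{g-h}_{L^6(0,T;H^s)}\ll\norm{\cP\xi}_\infty.
\end{equation}
The inputs $z+\delta Zh$ are smooth and belong to $\UU$ for small $\delta$, so the left hand side of \eqref{green} vanishes for them.
We differentiate it at $\delta=0$.
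This is legitimate because $U$ is a differentiable function of $\delta$ in $C(\bar I;H^1)$, with derivative $\Gamma(z)h$.
After an integration by parts, in which $\phi(t,0)=\phi(t,2\pi)=0$ is used, we obtain
\begin{equation*}
\mathcal B(\Gamma(z)h,\eta)=-\iint(\partial_z\phi_z\,Zh)\cdot\cP\eta\ dx\,dt=O\left(\norm h_\infty\norm{\cP\eta}_\infty\right).
\end{equation*}
Together with \eqref{err} this proves \eqref{key}.

\medskip
\emph{Step 3: the second trace.}
Fix a real $\chi\in C_c^\infty(I)$.
By \eqref{key} and Lemma \ref{l44},
\begin{equation}\label{small}
\mathcal B(\xi_l,\overline{\xi_m})=O(k^{-3})\qtq{for all}l,m.
\end{equation}

First let $l=m$.
The product of the two propagating parts contributes $\beta_0+\beta_1/k+O(k^{-2})$, where $\beta_0,\beta_1$ do not depend on $k$.
If $\zeta_l=1$, all other terms are $O(k^{-2})$.
Letting $k\to\infty$ along these values, we infer from \eqref{small} that $\beta_0=\beta_1=0$.

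Now let $k\to\infty$ along the values for which $\zeta_l=-1$.
In the variable $y=kp_lx$, the layer at $x=0$ gives the integral
\begin{equation*}
\int_0^\infty\abs{e^{iy}+2\omega e^{i\omega y}}^2-1\ dy=\frac4{\sqrt3}+4\re\frac{i\omega}{\omega-1}=2\sqrt3.
\end{equation*}
The profile at $x=2\pi$ is $-(e^{iy}+2\bar\omega e^{i\bar\omega y})$, $y<0$, and it gives the same value.
Hence
\begin{equation*}
\mathcal B(\xi_l,\overline{\xi_l})=\frac{4\sqrt3}{kp_l}\int_I\chi^2b_{ll}(t,0)\ dt+O(k^{-2}).
\end{equation*}

Next let $l<m$, and let $kp_l$ run over the positive integers.
Then $\zeta_l=1$, and $\zeta_m$ does not tend to $1$ because $0<p_m/p_l<1$.
We integrate by parts in the product of the propagating waves, and we integrate the two layers of $\overline{\xi_m}$ against $E_{l0}$.
These three contributions are the terms $j=0,2,1$ of the following sum:
\begin{equation*}
\mathcal B(\xi_l,\overline{\xi_m})=\frac{i(1-\overline{\zeta_m})}k\sum_{j=0}^2\frac{\omega^j}{p_l-p_m\omega^j}\int_I\chi^2b_{lm}(t,0)\ dt+O(k^{-2}).
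\end{equation*}
The sum is equal to $3p_m^2/(p_l^3-p_m^3)\ne0$.

Since $\chi$ is arbitrary, comparing these formulas with \eqref{small} we get $b(t,0)=0$ in $I$.
By \eqref{inj} we conclude that
\begin{equation}\label{tr2}
\psi(t,0)=0\qtq{for all}t\in I\qtq{and all smooth}z\in\UU.
\end{equation}

\medskip
\emph{Step 4: the third trace.}
By \eqref{green} and \eqref{tr2}, the single condition $[\eta]=0$ now suffices for admissibility.
Hence \eqref{key} gives $\mathcal B(\xi_l,\overline{\eta_m})=O(k^{-3})$ for all $l,m$.

Choose $k$ with $\zeta_l=1$, so that $\xi_l=E_{l0}\chi e_l+O(1/k)$.
In the coordinate $x\in(-\pi,\pi)$ we have $b(t,x)=xb_x(t,0)+O(x^2)$.
Therefore
\begin{equation*}
\mathcal B(\xi_l,\overline{\eta_m})=\frac{c_{lm}}{k^2}\int_I\chi^2\partial_xb_{lm}(t,0)\ dt+O(k^{-3}),
\end{equation*}
where
\begin{equation*}
c_{lm}=\int_0^\infty ye^{i(p_l-p_m\bar\omega)y}dy+\int_{-\infty}^0ye^{i(p_l-p_m\omega)y}dy
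=\frac1{(p_l-p_m\omega)^2}-\frac1{(p_l-p_m\bar\omega)^2}.
\end{equation*}
The number $p_l-p_m\omega$ is neither real nor purely imaginary, so $c_{lm}\ne0$.
It follows that $b_x(t,0)=0$ in $I$.
By \eqref{tr2} we have $b_x(t,0)=V'''(U(t,0))[\psi_x(t,0),\cdot,\cdot]$, and \eqref{inj} yields $\psi_x(t,0)=0$ in $I$.

\medskip
\emph{Step 5: conclusion.}
For a smooth $z\in\UU$ we have shown that $\phi$, $\phi_x$ and $\phi_{xx}$ vanish on $I\times\{0\}$.
By Lemma \ref{l43}, $\phi(t)=0$ for $t\in I$.
Then $\ell(z)=0$ by Lemma \ref{l42} (iii), contradicting Step 1.
\end{proof}

\section{Invariance of the Gibbs measure}\label{s5}

We first observe that
\begin{equation}\label{low}
\Psi(U)\ge-C\bigl(1+\norm U_{C^{1/4}}^{8/5}\bigr).
\end{equation}
In the second case of (A), $\Psi$ is even bounded below.
In the first case, the inequality $\norm U_\infty\ll\norm U^{1/3}\norm U_{C^{1/4}}^{2/3}$ and Young's inequality give
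$\int\abs U^3\le\eps\norm U^4+C_\eps\norm U_{C^{1/4}}^{8/5}$, and \eqref{low} follows because $\deg G\ge2$.
By Fernique's theorem $e^{-\Psi/\theta}$ is integrable.
Thus $\rho$ is well defined and equivalent to $\rho_0$.
In particular, its support is the whole of $H^s$.

\begin{proposition}\label{p51}
We have $\int P_t(U_0,B)\,d\rho(U_0)=\rho(B)$ for all $t>0$ and all Borel sets $B\subset H^s$.
\end{proposition}

\begin{proof}
We construct a stationary solution by compactness, as in \cite{AlbCru}.
In the space of trigonometric polynomials of degree at most $m$, consider the equation
\begin{equation}\label{gal}
dU=\partial_x\bigl(-DU_{xx}+\Pi_m\nabla V(U)\bigr)dt+\bigl(-\gamma(\Pi_m\mu)(t,0)\,dt+\sqrt{2\gamma\theta}\,dW\bigr)\Pi_m\delta_0.
\end{equation}
The first vector field $\mathcal X$ is divergence free, and it preserves $\norm U$ and $\EE$.
Denoting by $\partial_l$ the derivative in the direction $e_l\Pi_m\delta_0$, the generator of \eqref{gal} is
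\begin{equation*}
\mathcal L=\mathcal X+\gamma\sum_{l=1}^n\bigl(\theta\partial_l^2-(\partial_l\EE)\partial_l\bigr).
\end{equation*}
By (A), the restriction of $\EE$ to this space is a polynomial with a positive leading homogeneous part.
Hence $\mathcal L\EE\le C_m(\EE+C_m)$, and the solutions do not explode.
The probability measure $\rho_m$ proportional to $e^{-\EE/\theta}dU$ satisfies $\int\mathcal Lf\,d\rho_m=0$ for all $f\in C_c^\infty$.
It is therefore invariant, by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EthKur}.
Let $U^m$ be the corresponding stationary solution.

The measure $\rho_m$ is the image under $\Pi_m$ of $\text{const}\cdot e^{-\Psi(\Pi_mU)/\theta}d\rho_0$.
For $\beta<1/2$, Jensen's inequality and Fernique's theorem bound $\int\exp(c\norm{\Pi_mU}_{C^\beta}^2)\,d\rho_0$ uniformly in $m$, for some $c>0$.
Moreover, $\Pi_mU\to U$ in $X$ almost everywhere.
Using \eqref{low} we conclude that $\rho_m\to\rho$ weakly on $X$, and that all moments of $\norm{U^m(t)}_{C^\beta}$ are bounded in $m$ and $t$.

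We have $Jw_x=w(0)-w$ for smooth periodic $w$, and $\Pi_mJ\Pi_m\delta_0=1/\gamma$ by \eqref{Jhat}.
Applying $\Pi_mJ$ to \eqref{gal} we thus get
\begin{equation}\label{galJ}
\Pi_mJ\bigl(U^m(t)-U^m(t')\bigr)+\int_{t'}^t\bigl(LU^m+\Pi_mN(U^m)\bigr)=\sigma\bigl(W(t)-W(t')\bigr).
\end{equation}
Fix $s<\beta'<\beta<1/2$.
By \eqref{galJ} and Lemma \ref{l34}, for every $p$ the $p$th moment of $\norm{U^m(t)-U^m(t')}_{C^{\beta'}}$ is $O(\abs{t-t'}^{\eps p/2})$, uniformly in $m$.
Since $C^{\beta'}\subset X$ is compact, the laws of $(U^m,W)$ are tight in $C([0,T];X\times\RR^n)$.

Let $(U,W)$ have a limit law.
Then $W$ is a Brownian motion independent of $U(0)$, and $U(t)$ has law $\rho$ for every $t$.
Passing to the limit in \eqref{galJ}, we see that $U\in C([0,T];X)\subset Y_T$ solves \eqref{main}.
By uniqueness, almost surely $(U(0),z)\in\OO$ and $U(T)=\Phi(U(0),z)$, where $z=\sigma Z\dot W$.
As $T$ is arbitrary, the proposition follows.
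\end{proof}

\section{Pointwise thermalization and stabilization}\label{s6}

We now use Theorem \ref{t41} to compensate for a change of the initial state by a change of the noise.

\begin{proposition}\label{p61}
For every $T>0$ and every Borel set $B\subset H^s$, the function $P_T(\cdot,B)$ is lower semicontinuous on $H^s$.
\end{proposition}

\begin{proof}
Let $U_0^j\to U_0$ in $H^s$.
Consider first a point $z_0\in\OO(U_0)$ at which $M(z_0)$ is onto, and let $M^\dagger$ be a bounded right inverse of $M(z_0)$.
For $y\in H^1$ set
\begin{equation*}
\mathcal G(U_0',z,y):=\Phi(U_0',z+ZM^\dagger y)-\Phi(U_0,z).
\end{equation*}
The rough term $z(T)$ cancels in this difference.
By Propositions \ref{p32} and \ref{p35}, $\mathcal G$ is therefore analytic \emph{with values in $H^1$} near $(U_0,z_0,0)$.
At this point $\mathcal G=0$ and $\partial_y\mathcal G=I$.
The implicit function theorem gives an analytic solution $y(U_0',z)$ of $\mathcal G=0$, with $y(U_0,z)=0$.
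In particular, $y(U_0^j,\cdot)$ and $\partial_zy(U_0^j,\cdot)$ tend to zero uniformly in some ball of center $z_0$.

Multiplying $ZM^\dagger y(U_0^j,\cdot)$ by a Lipschitz cutoff function, we obtain maps $\KK_j:E\to\HH$ satisfying the assumption of Corollary \ref{c22}.
For large $j$, and for all $z$ in a smaller ball of center $z_0$, we have
\begin{equation}\label{shift}
z+\KK_jz\in\OO(U_0^j)\qtq{and}\Phi(U_0^j,z+\KK_jz)=\Phi(U_0,z).
\end{equation}

By Theorem \ref{t41}, countably many of these smaller balls cover almost all of the set $\mathcal A:=\{z\in\OO(U_0):\Phi(U_0,z)\in B\}$.
Given $\eps>0$, we may thus choose finitely many disjoint compact sets $C_\nu\subset\mathcal A$, each contained in one ball, with $\sum\PP(C_\nu)\ge\PP(\mathcal A)-\eps$.
Let $\KK_j^\nu$ be the corresponding maps.
They tend to zero uniformly, so the sets $(I+\KK_j^\nu)C_\nu$ are disjoint for large $j$.
By \eqref{shift} and Corollary \ref{c22},
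\begin{equation*}
\liminf_jP_T(U_0^j,B)\ge\sum_\nu\liminf_j\PP\bigl((I+\KK_j^\nu)C_\nu\bigr)\ge P_T(U_0,B)-\eps.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorems \ref{t11} and \ref{t12}]
If $\rho(B)=0$, then by Proposition \ref{p51} the function $P_t(\cdot,B)$ vanishes $\rho$-almost everywhere, hence on a dense set.
By Proposition \ref{p61} it vanishes everywhere.
Thus $P_t(U_0,\cdot)$ is absolutely continuous with respect to $\rho$ for all $U_0$ and $t>0$.

Proposition \ref{p51} also gives $P_t(\cdot,H^s)=1$ almost everywhere.
Consequently, for every $U_0$ and $0<\eps<t$,
\begin{equation*}
P_t(U_0,H^s)=\int P_{t-\eps}(U,H^s)\,P_\eps(U_0,dU)=P_\eps(U_0,H^s).
\end{equation*}
Letting $\eps\to0$ we get $P_t(U_0,H^s)=1$.
This proves Theorem \ref{t11} (i), and Theorem \ref{t12} now follows from Theorem \ref{t41}.

The lower semicontinuous functions $P_t(\cdot,B)$ and $P_t(\cdot,H^s\setminus B)$ have sum one, so they are continuous.
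This completes the proof of (ii).
The convergence in (iii) follows from Theorem \ref{t24}.
Integrating it with respect to any invariant probability measure, we see that this measure is $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t13}]
By Theorem \ref{t11} the limit exists and is equal to $\rho(\norm U_\infty>\eps)$.
For \eqref{GG} we have $V=V_2+V_3$ with homogeneous polynomials of degrees two and three.
Put $U=\sqrt\theta\,Y$.
Under $\rho$, the law of $Y$ has a density proportional to $e^{-\Psi_\theta}$ with respect to the centered Gaussian measure of covariance $L^{-1}$, where
\begin{equation*}
\Psi_\theta(Y)=\Bigl(\int_\TT V_2(Y)+\frac\Lambda2\norm Y^2-\frac12\ip{D\Pi Y,Y}\Bigr)+\sqrt\theta\int_\TT V_3(Y)+\frac{\Lambda\theta}2\norm Y^4.
\end{equation*}
The first term is non-negative if $\Lambda$ is large.
Since $\abs{\int V_3(Y)}\ll\norm Y^2\norm Y_\infty$, we obtain $\Psi_\theta(Y)\ge-C\Lambda^{-1}\norm Y_\infty^2$, with $C$ independent of $\Lambda$ and $\theta$.
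On the other hand, $\Psi_\theta$ is bounded on $\{\norm Y_\infty\le1\}$ uniformly in $\theta\le1$, so the integral of $e^{-\Psi_\theta}$ is bounded away from zero.
For a sufficiently large $\Lambda$, Fernique's theorem therefore gives
\begin{equation*}
\int e^{c\norm U_\infty^2/\theta}\ d\rho\le C\qtq{for all}0<\theta\le1,
\end{equation*}
with some $c,C>0$.
As $\rho$ does not depend on $\gamma$, we conclude by Markov's inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AlbCru} S. Albeverio and A. B. Cruzeiro, \emph{Global flows with invariant (Gibbs) measures for Euler and Navier--Stokes two dimensional fluids}, Comm. Math. Phys. 129 (1990), 431--444.

\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, Amer. Math. Soc., Providence, 1998.

\bibitem{BPST} J. L. Bona, G. Ponce, J.-C. Saut and M. M. Tom, \emph{A model system for strong interaction between internal solitary waves}, Comm. Math. Phys. 143 (1992), 287--313.

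\bibitem{Bou} J. Bourgain, \emph{Periodic nonlinear Schr\"odinger equation and invariant measures}, Comm. Math. Phys. 166 (1994), 1--26.

\bibitem{CapGom} R. A. Capistrano--Filho and A. Gomes, \emph{Global control aspects for long waves in nonlinear dispersive media}, arXiv:2103.00921.

\bibitem{CKP} R. A. Capistrano--Filho, V. Komornik and A. F. Pazoto, \emph{Pointwise control of the linearized Gear--Grimshaw system}, arXiv:1808.03721.

\bibitem{CXZZ} Y. Chen, S. Xiang, Z. Zhang and J.-C. Zhao, \emph{Exponential mixing for Korteweg--de Vries equation with localized noise}, arXiv:2608.01863.

\bibitem{Cor} J.-M. Coron, \emph{Linearized control systems and applications to smooth stabilization}, SIAM J. Control Optim. 32 (1994), 358--386.

\bibitem{EPR} J.-P. Eckmann, C.-A. Pillet and L. Rey-Bellet, \emph{Non-equilibrium statistical mechanics of anharmonic chains coupled to two heat baths at different temperatures}, Comm. Math. Phys. 201 (1999), 657--697.

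\bibitem{EthKur} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, New York, 1986.

\bibitem{GeaGri} J. A. Gear and R. Grimshaw, \emph{Weak and strong interactions between internal solitary waves}, Stud. Appl. Math. 70 (1984), 235--258.

\bibitem{GMR} N. Glatt-Holtz, V. R. Martinez and G. H. Richards, \emph{On the long-time statistical behavior of smooth solutions of the weakly damped, stochastically-driven KdV equation}, arXiv:2103.12942.

\bibitem{HaiMat} M. Hairer and J. Mattingly, \emph{The strong Feller property for singular stochastic PDEs}, arXiv:1610.03415.

\bibitem{KNS} S. Kuksin, V. Nersesyan and A. Shirikyan, \emph{Exponential mixing for a class of dissipative PDEs with bounded degenerate noise}, Geom. Funct. Anal. 30 (2020), 126--187.

\bibitem{LRZ} C. Laurent, L. Rosier and B.-Y. Zhang, \emph{Control and stabilization of the Korteweg--de Vries equation on a periodic domain}, Comm. Partial Differential Equations 35 (2010), 707--744.

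\bibitem{LMW} J. L. Lebowitz, Ph. Mounaix and W.-M. Wang, \emph{Approach to equilibrium for the stochastic NLS}, Comm. Math. Phys. 321 (2013), 69--84.

\bibitem{LRS} J. L. Lebowitz, H. A. Rose and E. R. Speer, \emph{Statistical mechanics of the nonlinear Schr\"odinger equation}, J. Statist. Phys. 50 (1988), 657--687.

\bibitem{Oh} T. Oh, \emph{Invariant Gibbs measures and a.s. global well posedness for coupled KdV systems}, Differential Integral Equations 22 (2009), 637--668.

\bibitem{Pru} J. Pr\"uss, \emph{On the spectrum of $C_0$-semigroups}, Trans. Amer. Math. Soc. 284 (1984), 847--857.

\bibitem{ReyTho} L. Rey-Bellet and L. E. Thomas, \emph{Low regularity solutions to a gently stochastic nonlinear wave equation in nonequilibrium statistical mechanics}, arXiv:math-ph/0312072.

\bibitem{RusZha} D. L. Russell and B.-Y. Zhang, \emph{Smoothing and decay properties of solutions of the Korteweg--de Vries equation on a periodic domain with point dissipation}, J. Math. Anal. Appl. 190 (1995), 449--488.

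\bibitem{SauSch} J.-C. Saut and B. Scheurer, \emph{Unique continuation for some evolution equations}, J. Differential Equations 66 (1987), 118--139.

\bibitem{Son} E. D. Sontag, \emph{Universal nonsingular controls}, Systems Control Lett. 19 (1992), 221--224.

\bibitem{Tie} L. Tierney, \emph{Markov chains for exploring posterior distributions}, Ann. Statist. 22 (1994), 1701--1728.

\bibitem{Tol} L. Tolomeo, \emph{Unique ergodicity for a class of stochastic hyperbolic equations with additive space-time white noise}, arXiv:1811.06294.

\end{thebibliography}
\end{document}
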